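# Subquadratic Randomized Model Minimization for Structured Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dean and Givan showed how to compute the coarsest homogeneous refinement of a partition of the states of a Markov decision process (MDP). A factored MDP with $m$ boolean fluents has $n=2^m$ states, and the worst-case bounds that we know for their algorithm and its successors are at least $n^2=4^m$. We give a randomized algorithm that computes the same partition with error probability at most $1/n$. Up to factors polynomial in the input length, its expected time is $3.55^m$ when no fluent depends on another fluent at the same time step, and $3.18^m$ when the dependencies among fluents have pathwidth $o(m)$. For an arbitrary network whose conditional probabilities are decision trees with at most $s$ leaves, it is $2^{2m-\Omega(m/\log^2(2s))}$. These bounds come from a reduction, valid for every finite MDP, from minimization to products of vectors with batches of rows of the transition matrices. The algorithm enumerates the states, but not the transitions.

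## Introduction

A stochastic planning problem with a short description can have a very large state-transition graph. The graph is large in two ways. With $m$ boolean state variables it has $2^m$ vertices, and if each variable is subject to noise, every action contributes $4^m$ edges.

Model minimization (Dean & Givan 1997) shrinks this graph by merging states that behave alike, and the resulting model solves the original problem exactly. Dean and Givan's algorithm makes quadratically many stability checks in the number of blocks that it finds, and there may be $2^m$ blocks. Later algorithms run in time nearly linear in the number of edges. Others multiply the transition matrix by a vector once per round of refinement, and may need nearly $2^m$ rounds. All three approaches give a worst-case bound of $4^m$ or more.

In this paper, we get below that bound. The expensive step in refinement is finding the few states that a new block separates from their neighbors. We find them by binary search on random linear combinations of rows of the transition matrix. The combinations change as the partition does, and we update them in batches. Any structure that makes a batch of rows cheaper than the same rows taken singly can then be used to speed up minimization.

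Theorem 1 states this reduction for general MDPs, and Theorem 5 applies it to the factored MDPs of Dean and Givan. For inputs of length polynomial in $m$, the saving over $4^m$ is always superpolynomial. It is exponential when each fluent has a bounded number of parents in its own time step. We then compare these results with earlier algorithms.

The bounds concern the worst case. Our algorithm needs exponential memory, and it does not improve on existing methods when the graph is sparse or the blocks have short symbolic descriptions that are easy to find.

## Model Minimization

Let $M$ be an MDP with states $\mathcal Q=\{1,\dots,n\}$, where $n\ge2$, and actions $\mathcal A$. Let $F_\alpha$ be the matrix of transition probabilities $f_{pq}(\alpha)$, and for $B\subseteq\mathcal Q$ write

$$f_\alpha(p,B)=\sum_{q\in B}f_{pq}(\alpha).$$

A partition is *stable* with respect to $B$ and $\alpha$ if $f_\alpha(\cdot,B)$ is constant on each block. It is *homogeneous* if it is stable with respect to each of its own blocks and each action.

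Dean and Givan (1997, Theorems 1, 3 and 4) show that every initial partition $P_0$ has a homogeneous refinement $P^*$ of which all other homogeneous refinements are refinements. We call $P^*$ the *target partition* and put $k=|P^*|$. Their algorithm finds it with $O(k)$ splits and $O(k^2)$ stability checks per action. If $P_0$ groups states by their rewards, an exact solution of the reduced MDP on $P^*$ gives an exact solution of $M$.

In this section, arithmetic operations and comparisons on rationals have unit cost. Logarithms are binary, and $\tilde O$ hides factors polylogarithmic in $n|\mathcal A|$. We assume that a single entry $f_{pq}(\alpha)$ can be computed in $\tilde O(1)$ operations. Partitions are read and returned as tables of block labels.

**Definition 1** *A number $T(r)\ge n$ is a* batch cost *for $r$ rows if, for every action $\alpha$ and every set $S$ of at most $r$ states, each of the following can be done exactly in at most $T(r)$ expected operations:*

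- *a* backup: *given a vector $h$, compute $(F_\alpha h)(p)$ for all $p\in S$;*
- *a* projection: *given a vector $u$ supported on $S$, compute $u^\top F_\alpha$.*

Direct summation gives $T(r)=\tilde O(rn)$.

**Theorem 1** *Let $b,c\in\{1,\dots,n\}$, and let $T(b)$ and $T(c)$ be batch costs for $M$. There is a randomized algorithm that, given $P_0$, returns $P^*$ with probability at least $1-1/n$. Its expected number of operations is*

$$\tilde O\!\left(|\mathcal A|\,n\left(\frac{T(b)}{b}+\frac{b\,T(c)}{c}+\sqrt{b\,T(c)}\right)\right).\tag{1}$$

With $b=c=1$ this is the familiar $\tilde O(|\mathcal A|n^2)$. We prove the theorem by fixing a sequence of splits and then showing how to find them cheaply.

### The Sequence of Splits

The outer loop is a form of Hopcroft's (1971) rule of processing all but the largest part. Start with $P=P_0$ and a queue that holds a copy of each block. While the queue is nonempty, remove a set $B$ and perform one *round* for each action $\alpha$.

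The round replaces every block $C$ by the level sets of $f_\alpha(\cdot,B)$ on $C$. One largest part of $C$ is *kept*. The states in the other parts are *moved*, and copies of those parts join the queue. Ties and orders are settled by a fixed deterministic rule. We call the resulting sequence of rounds the *ideal run*. It depends only on the input.

Let $\mathrm{next}(p)$ be the next larger state in the current block of $p$, or $p$ itself if there is none. We say that $p$ is *broken* in a round if, at the start of the round,

$$f_\alpha(p,B)\ne f_\alpha(\mathrm{next}(p),B).$$

**Theorem 2** *The ideal run ends with $P=P^*$. It queues exactly $k$ sets, of total size at most $n(1+\log n)$. Summed over all rounds, at most $n\log n$ states are moved and at most $2n\log n$ are broken.*

*Proof.* Every block of $P$ and every queued set is a union of blocks of $P^*$. This holds initially. It is preserved because $f_\alpha(\cdot,B)$ is constant on the blocks of $P^*$ whenever $B$ is such a union.

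The indicator vector of every current block is a linear combination of the indicators of the sets queued so far, since a kept part is the old block minus the queued parts. Stability with respect to a fixed set survives refinement. So the final partition is stable with respect to every queued set and action, and by linearity it is homogeneous. It therefore refines $P^*$, and by the first paragraph it equals $P^*$.

The number of sets queued so far always equals $|P|$. A moved state enters a block at most half as large as its old one, so each state moves at most $\log n$ times. Finally, if $p$ is broken then $p$ or $\mathrm{next}(p)$ is moved in that round, and each state belongs to at most two such pairs. ∎

The broken states determine the whole round.

**Theorem 3** *Suppose that we are given the broken states $p$ of a round, with the values $f_\alpha(p,B)$ and $f_\alpha(\mathrm{next}(p),B)$. If the round moves $\mu$ states, it can be carried out in $O((1+\mu)\log n)$ operations, and it changes $\mathrm{next}$ at no more than $2\mu$ states.*

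*Proof.* Store each block in a balanced search tree with subtree sizes. A block with no broken state is not split. In any other block, cutting after each broken state gives intervals on which $f_\alpha(\cdot,B)$ is constant. We know the value on each interval from one of its endpoints, and we find its length by rank queries.

There are $O(\mu)$ intervals in all, since at most $2\mu$ states are broken. Sorting the intervals of each block by value identifies its parts and their sizes. We delete the moved states one at a time and insert them into new trees. The value $\mathrm{next}(p)$ can change only if $p$ or its old successor is moved. ∎

### Finding the Broken States

Choose independent weights $\xi_p$, one per state, uniformly from $\{1,\dots,K\}$. Here $K$ is the least power of two with $K\ge 2n^3|\mathcal A|$.

Divide $\mathcal Q$ into $\lceil n/b\rceil$ fixed groups of at most $b$ states, and make the groups the leaves of a balanced binary tree. Identify each node $I$ with the set of states below it. With $e_p$ denoting a unit vector, put

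$$u_I=\sum_{p\in I}\xi_p\,(e_p-e_{\mathrm{next}(p)}).$$

In the round for $B$ and $\alpha$, the *test value* of $I$ is

$$Z_I=u_I^\top F_\alpha\mathbf 1_B=\sum_{p\in I}\xi_p\bigl(f_\alpha(p,B)-f_\alpha(\mathrm{next}(p),B)\bigr).\tag{2}$$

It is zero whenever $I$ contains no broken state.

**Updates.** Each node stores a list of fewer than $b$ pending terms of the form $a\,e_p$, whose sum we call $d_I$. For each action it also stores the vector

$$t_{I,\alpha}=(u_I-d_I)^\top F_\alpha .$$

We begin with $\mathrm{next}(p)=p$ for all $p$, so that all lists are empty and all vectors are zero. We then enter the successors in $P_0$ as ordinary updates.

When $\mathrm{next}(p)$ changes from $q$ to $q'$, we append $\xi_pe_q$ and $-\xi_pe_{q'}$, one at a time, to the list of each node that contains $p$. Whenever a list reaches $b$ terms, we *flush* it. That is, for each action we compute $d_I^\top F_\alpha$ by one projection and add it to $t_{I,\alpha}$, and then we empty the list. These steps preserve the meaning of $t_{I,\alpha}$, so

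$$Z_I=\sum_{q\in B}t_{I,\alpha}(q)+\sum_{a e_p\text{ pending at }I}a\,f_\alpha(p,B).\tag{3}$$

**Search.** In each round we descend the tree one level at a time. We examine the root, and both children of each examined internal node with $Z_I\ne0$. The values $f_\alpha(p,B)$ needed in (3) on one level are collected into a single *request*.

A last request obtains $f_\alpha(p,B)$ and $f_\alpha(\mathrm{next}(p),B)$ for all $p$ in the examined leaves with $Z_I\neq0$. We report the broken states among these and apply Theorem 3.

**Requests.** A request for $r\ge c$ states is answered by $\lceil r/c\rceil$ backups with $h=\mathbf 1_B$. A request for $r<c$ states is answered by one backup if $T(c)\le r|B|$, and otherwise by adding up its $r|B|$ matrix entries.

*Proof of Theorem 1.* We first bound the probability of error. Fix a round of the ideal run and a node that contains a broken state in that round. Then (2) is a nonzero linear form in the weights, with coefficients that depend only on the input. It vanishes with probability at most $1/K$.

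There are at most $n|\mathcal A|$ rounds and fewer than $2n$ nodes. So with probability at least $1-1/n$, none of these forms vanishes. In that event, induction on the rounds shows that every search finds exactly the broken states, and the algorithm follows the ideal run.

Next we bound the cost of the ideal run. We charge each backup or projection its batch cost.

*Updates.* By Theorems 2 and 3, $\mathrm{next}$ changes $O(n\log n)$ times. Each change appends $O(\log n)$ terms, so there are $O((n/b)\log^2n)$ flushes. Each flush costs $O(|\mathcal A|T(b))$. Initializing the stored vectors costs $O(|\mathcal A|n^2/b)$. Since $T(b)\ge n$, both costs are within the first term of (1).

*Reading stored vectors.* A round examines $O(n/b)$ nodes and reads $|B|$ entries at each. By Theorem 2, the sum of $|B|$ over all rounds is $O(|\mathcal A|n\log n)$. This cost is also within the first term.

*Requests.* Suppose that a round has $\sigma$ broken states. The nodes on one level are disjoint, so at most $\sigma$ of them have $Z_I\ne0$. Likewise, at most $\sigma$ leaves do. The round therefore makes $O(\log n)$ requests, each for $O(b(1+\sigma))$ states.

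Let the $j$th request of the whole run concern $r_j$ states and the set $B_j$. Theorem 2 gives

$$\sum_j r_j=\tilde O(|\mathcal A|\,nb),\qquad \sum_j|B_j|=\tilde O(|\mathcal A|\,n).$$

A request with $r_j\ge c$ costs $O(r_jT(c)/c)$, and these costs sum to the second term of (1). A request with $r_j<c$ costs, up to logarithmic factors,

$$\min\{r_j|B_j|,\,T(c)\}\le\sqrt{r_j|B_j|\,T(c)}.$$

By the Cauchy–Schwarz inequality, these costs sum to $\tilde O(|\mathcal A|n\sqrt{bT(c)})$, which is the third term.

*Other work.* Scanning the lists and carrying out the splits takes $\tilde O(|\mathcal A|nb)$ operations. This is within the second term because $T(c)\ge n\ge c$.

Finally, we stop the algorithm if its total charge is about to exceed the bound just proved. This does not affect the ideal run, and it makes (1) a bound on the expected cost even when a test fails. ∎

The first consequence needs only fast products with the whole matrix.

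**Theorem 4** *Suppose that every $F_\alpha$ and its transpose can be multiplied by a vector in $T$ operations, where $n\le T\le n^{3/2}$. Then $P^*$ can be computed, with error probability at most $1/n$, in $\tilde O(|\mathcal A|\,n\,T^{2/3})$ expected operations.*

*Proof.* The number $T$ is a batch cost for any number of rows. Take $b=\lceil T^{1/3}\rceil$ and $c=n$. The first and third terms inside the parentheses in (1) are $O(T^{2/3})$. The second is $O(T^{4/3}/n)$, which is no larger because $T^{2/3}\le n$. ∎

For example, $\tilde O(n^{5/3})$ operations per action suffice for circulant transition matrices, and for sums of polylogarithmically many Kronecker products of matrices of bounded size. Such matrices can have $n^2$ nonzero entries.

## Factored Representations

Now let the states be the assignments to $m$ boolean fluents $X_1,\dots,X_m$, so that $n=2^m$. As in (Dean & Givan 1997), each action is given by a two-stage temporal Bayesian network, and

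$$f_{pq}(\alpha)=\prod_{i=1}^m\varphi_i(p,q).$$

Here $\varphi_i(p,q)$ is the probability that $X_{i,t+1}=q_i$, given the values that $p$ and $q$ assign to its parents. Each conditional distribution is a decision tree with rational leaves, in which no path tests a variable twice. A table counts as a complete tree. We assume that the label of a state in $P_0$ is computable in polynomial time, as it is for reward trees or DNF formulas.

An arc between two variables at time $t+1$ is called *synchronic*. We use two parameters of the network.

**Definition 2** *The* synchronic size *$s$ is the largest number of leaves that remain in any of the trees after a state $p$ has resolved the tests on time-$t$ variables.*

*The factor $\varphi_i$* mentions *$X_i$ and each fluent that is a parent of $X_{i,t+1}$ at either time. For each action, form the graph that joins two fluents if some factor mentions both. The* width *$w$ is the largest pathwidth of these graphs.*

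Thus $s=1$ if there are no synchronic arcs, and $s\le2^d$ if each fluent has at most $d$ synchronic parents. In all cases $s$ is at most the input length. We write $O^*$ to hide factors polynomial in the input length, and we now count the cost of arithmetic in bits.

**Theorem 5** *For a factored MDP with $m$ boolean fluents, the target partition can be computed with error probability at most $2^{-m}$ in expected time*

1. *$O^*(3.55^m)$, if there are no synchronic arcs;*
2. *$O^*(2^{(5m+2w)/3})$, if the width is $w\le m/2$; this is $O^*(3.18^m)$ when $w=o(m)$;*
3. *$O^*\bigl(2^{2m-\varepsilon m/\log^2(2s)}\bigr)$ in every case, where $\varepsilon>0$ is an absolute constant.*

*Part 1 places no restriction on how a fluent depends on the previous state. In part 3, $s$ is the synchronic size, so the bound is $O^*((4-\delta_d)^m)$, with $\delta_d>0$, when each fluent has at most $d$ synchronic parents.*

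We prove each part by supplying batch costs for Theorem 1. Single entries take polynomial time.

All arithmetic is exact and involves numbers of polynomial length. Indeed, the product of the denominators in the input is a common denominator for all products of leaves from distinct trees, and the algorithm sums at most exponentially many such products with weights of polynomial length. Fast matrix multiplication applies a fixed rational bilinear identity to recursion depth $O(m)$, which adds only $O(m)$ bits.

Parts 1 and 3 share an observation that is used in multipoint polynomial evaluation (Nüsken & Ziegler 2004). Let $x_1,\dots,x_r$ and $x'_1,\dots,x'_r$ be vectors of length $D$, and let $U$ and $V$ be the matrices that have them as rows. Then

$$\sum_j u_j\,x_j{x'_j}^{\!\top}=U^\top\mathrm{diag}(u)\,V,\qquad x_j^\top Hx'_j=\sum_\ell (UH)_{j\ell}V_{j\ell}.\tag{4}$$

So the sum on the left, or all $r$ values on the right, can be computed by one matrix product with dimensions $D,D,r$ in some order, plus $O(rD)$ operations.

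### Networks without Synchronic Arcs

Let $\omega(\kappa)$ be the exponent of multiplying an $N\times N^\kappa$ matrix by an $N^\kappa\times N$ matrix over the rationals. It is unchanged by permuting the three dimensions. Alman *et al.* (2025, Table 1) prove that

$$\omega(0.35)\le2.001243,\qquad \omega(1.5)\le2.794633.$$

*Proof of part 1.* Split the fluents into two nearly equal halves. A vector indexed by states then becomes a matrix with sides $\Theta(\sqrt n)$. Each $\varphi_i(p,q)$ depends on $q$ only through $q_i$. Hence row $p$ of $F_\alpha$ becomes a rank-one matrix $x_p{x'_p}^{\!\top}$, whose two vectors can be written down in time $O^*(\sqrt n)$.

A projection and a backup are now the two computations in (4). For every fixed $\kappa\in(0,2]$ and $\eta>0$, this gives

$$T(\lceil n^{\kappa/2}\rceil)=O^*(n^{\omega(\kappa)/2+\eta}).$$

Take $b=\lceil n^{0.175}\rceil$ and $c=\lceil n^{0.75}\rceil$. For small enough $\eta$, the three terms inside the parentheses in (1) are

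$$O^*(n^{0.8257}),\qquad O^*(n^{0.8224}),\qquad O^*(n^{0.7862}).$$

The total is $O^*(n^{1.8257})$, and $2^{1.8257}<3.55$. ∎

A recent preprint (Uznański 2026, Corollary 1.2) shows that, in characteristic zero, $\omega(\kappa)=2$ for $\kappa\le1/2$ and $\omega(\kappa)\le1+\kappa+1/(4\kappa)$ for $\kappa\geq 1/2$. With that bound, the choice $b=\lceil n^{0.21}\rceil$ and $c=\lceil n^{0.79}\rceil$ improves part 1 to $O^*(n^{1.79+\eta})$, and hence to $O^*(3.46^m)$.

### Networks of Small Width

*Proof of part 2.* Fix an action. For an ordering of the fluents, let $\partial_i$ be the set of indices $j\le i$ such that some factor mentions both $X_j$ and a fluent with index above $i$. Pathwidth equals vertex separation number (Kinnersley 1992), so some ordering has $|\partial_i|\le w$ for all $i$. Since $\partial_i$ depends only on the set of the first $i$ fluents, dynamic programming over subsets finds such an ordering in time $O^*(2^m)$.

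We compute $F_\alpha h$ by variable elimination. Multiply $h(q)$ by all factors that mention only the first $i$ fluents, and sum over the $q_j$ with $j\le i$ and $j\notin\partial_i$. Call the result $g_i$. It is a function of $p_1,\dots,p_i$ and of the $q_j$ with $j\in\partial_i$ or $j>i$, so its table has at most $2^{m+w}$ entries. Also $g_0=h$ and $g_m=F_\alpha h$.

A factor whose highest index is $i+1$ mentions only indices in $\partial_i\cup\{i+1\}$, and this set contains $\partial_{i+1}$. So we obtain $g_{i+1}$ by multiplying $g_i$ by these factors and summing over the $q_j$ with $j\in(\partial_i\cup\{i+1\})\setminus\partial_{i+1}$. This takes time $O^*(2^{m+w})$. Exchanging the roles of $p$ and $q$ handles the transpose.

The choice of $b$ and $c$ in Theorem 4 now gives time $O^*(2^m\cdot2^{2(m+w)/3})$. Finally, $2^{5/3}<3.18$. ∎

### Arbitrary Networks

Put $L=\lceil\log(2s)\rceil$. For fixed $p$ and $\alpha$, each $\varphi_i(p,\cdot)$ is a decision tree in $q$ with at most $2^L$ leaves: we add a test of $q_i$ below each remaining leaf. Rows no longer have rank one. We show that once most coordinates of $q$ are fixed at random, a row is on average a short sum of rank-one matrices.

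For a partial assignment $a$, let $\varphi|a$ be the tree obtained from $\varphi$ by resolving the tests on assigned variables. Given trees $\varphi_1,\dots,\varphi_m$, define a procedure EXPAND$(a)$ as follows.

- If every $\varphi_i|a$ has at most one internal node, output $a$ as a *piece*.
- Otherwise, take the least $i$ for which this fails. Let $v$ be the root of $\varphi_i|a$, and let $v'$ be the first child of $v$ that is internal. Call EXPAND on the four extensions of $a$ to the variables tested at $v$ and $v'$.

The pieces partition the complete assignments that extend $a$. On each piece, $\prod_i\varphi_i$ is a product of functions of at most one variable each.

**Theorem 6** *Let $\varphi_1,\dots,\varphi_m$ be decision trees with at most $2^L$ leaves each and no variable repeated on a path. Let $z$ treat the variables independently, leaving each unassigned with probability $\rho$ and otherwise giving it a uniformly random value. If $\lambda=4\rho^2(L+2)^2<1$, then* EXPAND$(z)$ *makes at most $(1-\lambda)^{-m}$ calls in expectation, including the first.*

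*Proof.* We define objects that do not depend on $z$, count how many of them are consistent with $z$, and map the calls into them.

A *record* of length $t$ consists of indices $i_1\le\dots\le i_t$ and $t$ steps. The steps build partial assignments $a_1,\dots,a_t$ from the empty assignment $a_0$. Step $j$ chooses an internal node $v'$ of $\varphi_{i_j}|a_{j-1}$, a proper ancestor $v$ of $v'$, and values for the variables tested at $v$ and $v'$. We call these two variables *free*. The assignment $a_j$ extends $a_{j-1}$ by these two values and, at every other proper ancestor of $v'$, by the value that leads toward $v'$.

A record *matches* $z$ if $z$ leaves all its free variables unassigned and gives the other variables of $a_t$ the same values as $a_t$ does.

Suppose that $v'$ has depth $\ell$, where the root has depth $0$. Then the step involves two free variables and $\ell-1$ others, and none of them occurs in an earlier step. So the probability of a match is a product over the steps, to which this step contributes at most $\rho^22^{1-\ell}$.

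There are at most $\min\{2^\ell,2^L\}$ choices of $v'$ at depth $\ell$, then $\ell$ choices of $v$, and then four choices of values. For a given index and given earlier steps, the contributions of all possible next steps therefore sum to at most

$$8\rho^2\sum_{\ell\ge1}\ell\,2^{-\ell}\min\{2^\ell,2^L\}=8\rho^2\left(\frac{L(L+1)}2+L+2\right)\le\lambda.$$

There are $\binom{m+t-1}{t}$ nondecreasing sequences of $t$ indices. Hence the expected number of matching records is at most

$$\sum_{t\ge0}\binom{m+t-1}{t}\lambda^t=(1-\lambda)^{-m}.$$

It remains to show that every call at recursion depth $t$ has argument $z\cup a_t$ for some matching record of length $t$. This is clear for $t=0$. Suppose that a call with argument $z\cup a_t$ selects $i$, $v$ and $v'$.

Its tree is obtained from $\varphi_i|a_t$ by resolving the tests on variables that $z$ assigns. So $v$ and $v'$ are nodes of $\varphi_i|a_t$, with $v$ an ancestor of $v'$. Their variables are unassigned by $z$, and $z$ directs every other proper ancestor of $v'$ toward $v'$. Moreover, $i$ is at least the index selected by the parent call, because restriction never adds internal nodes. Thus each of the four subcalls extends the record by one matching step.

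Distinct calls at the same depth have distinct arguments, so they have distinct records. ∎

*Proof of part 3.* Let $y$ be an even integer with

$$0\le y\le \frac{m}{400(L+2)^2},$$

and put $D=2^{y/2}$. We claim that

$$T(D)=O^*(nD^{0.85}).\tag{5}$$

Given a batch of at most $D$ rows, choose a fresh, uniformly random set $Y$ of $y$ fluents. For each row $p$ in the batch and each of the $n/D^2$ assignments $z$ to the fluents outside $Y$, run EXPAND$(z)$ on the trees $\varphi_i(p,\cdot)$.

To bound the number of calls, apply Theorem 6 with $\rho=y/m$. Then $\lambda\le1/2$, so

$$(1-\lambda)^{-m}\le2^{2\lambda m}=2^{8y^2(L+2)^2/m}\le2^{y/50}=D^{0.04}.$$

In that theorem the number of unassigned variables is binomial with mode $y$, so it equals $y$ with probability at least $1/(m+1)$. Conditioning on this event gives a uniform $Y$ and a uniform $z$. Hence, for each row, the expected number of calls averaged over $z$ is at most $(m+1)D^{0.04}$.

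Split $Y$ into two equal halves, and view a function on $\{0,1\}^Y$ as a $D\times D$ matrix. The part of row $p$ that extends $z$ is a sum with one term per piece. Each term is the row multiplied by the indicator of the piece. This is a product of functions of single variables, so it has the form $x{x'}^{\top}$, and both vectors can be computed in time $O^*(D)$.

Let $N_z$ be the number of pieces for $z$, summed over the batch. We apply (4) to these pieces in groups of $D$. For a projection, each piece takes the coefficient of its row. For a backup, $H$ is the part of $h$ that extends $z$, and we add each resulting value to the total for its row. The expected number of $D\times D$ matrix products is

$$\mathbb E\sum_z\lceil N_z/D\rceil\le\frac n{D^2}\bigl(1+(m+1)D^{0.04}\bigr).$$

Each takes $O(D^{2.81})$ operations (Strassen 1969). Generating the pieces and their vectors takes expected time $O^*(nD^{0.04})$. The answer is exact for every $Y$, so (5) follows.

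Now put

$$J=\left\lfloor \frac{m}{800(L+2)^2}\right\rfloor,\qquad c=2^J,\qquad b=2^{\lfloor J/8\rfloor}.$$

Equation (5) applies to both $b$ and $c$, and gives

$$\frac{T(b)}b=O^*(n2^{-J/60}),\qquad \frac{bT(c)}c=O^*(n2^{-J/40}),\qquad \sqrt{bT(c)}=O^*(\sqrt{nc}).$$

Since $J\le m/2$, the last bound is also $O^*(n2^{-J/60})$. Theorem 1 therefore gives time $O^*(n^22^{-J/60})$. As $L+2\le4\log(2s)$, part 3 holds with $\varepsilon=10^{-6}$. We have not tried to optimize this constant. ∎

### Using the Reduced Model

Theorem 5 returns the partition. The reduced MDP is then specified by $M$, the partition, and one representative state per block. Writing out its transition table takes a further $O^*(kn)$ time. For large $k$ this exceeds our bounds, and the table itself has $k^2$ entries per action.

The table is not needed for value iteration. One step on the reduced MDP consists of extending the values from blocks to states and backing them up at the $k$ representatives. This takes $\lceil k/c\rceil$ batched backups per action, which is within the bound (1).

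## Existing Algorithms

The following subsections describe the three earlier approaches to computing $P^*$, and then the sources of our techniques. We know of no earlier algorithm with a worst-case bound below $4^m$ for any of the three classes in Theorem 5.

### Symbolic Minimization

Dean and Givan's algorithm, developed further by Givan, Dean, and Greig (2003), represents blocks by formulas. Wimmer, Derisavi, and Hermanns (2010) use decision diagrams to minimize Markov chains. These methods avoid enumerating states and can be much faster than ours on favorable inputs. Their cost depends on the sizes of the intermediate descriptions.

A polynomial bound is not to be expected. Dean and Givan prove NP-hardness for DNF partitions, and Goldsmith and Sloan (2000) show that even testing homogeneity is $\mathrm{coNP}^{\mathrm{PP}}$-complete. Our bounds do not depend on the number of blocks or on how they can be described.

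### Explicit Partition Refinement

For a model with $E$ transitions, the standard bound is $O(E\log n)$. It holds for Markov chains (Derisavi, Hermanns, & Sanders 2003; Valmari & Franceschinis 2010) and for systems with actions (Groote, Rivera Verduzco, & de Vink 2018). If all conditional probabilities in a factored MDP lie strictly between 0 and 1, then $E=|\mathcal A|4^m$. On such models, Theorem 5 also beats any algorithm that lists the transitions.

There are $\Omega((E+n)\log n)$ lower bounds for partition refinement. They charge for the edges involved in each split (Berkholz, Bonsma, & Grohe 2017) or for the states moved (Groote, Martens, & de Vink 2023). Our algorithm still moves the states, but it finds each split without visiting the edges involved.

### Refinement by Matrix-Vector Products

The closest work to Theorem 1 uses linear algebra to refine all blocks at once. Kersting *et al.* (2014) do so by power iteration. Biondi, Tribastone, and Tschaikowski (2026) multiply by a random vector that is constant on blocks, and obtain an $O(nE)$ bound.

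These methods can use fast products, but each iteration writes $n$ numbers, and nearly $n$ iterations may be needed. For example, let one action increment an $m$-bit counter, let another redraw every bit at random, and reward only the all-ones state. This MDP has no synchronic arcs and has more than $4^m$ transitions. Each iteration separates just one state, so $n-2$ iterations are required. Theorem 4 instead uses $\tilde O(n^{2/3})$ products per action, on average over the actions, when products take nearly linear time.

### Sources of the Techniques

Theorem 2 is a version of Hopcroft's (1971) analysis. Testing many equalities by one random linear combination is due to Freivalds (1977), and such tests have been used to locate errors in matrix products (Gąsieniec *et al.* 2017). Buffering updates for fast matrix multiplication is common in dynamic algebraic algorithms (Sankowski 2004).

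The batch routine in part 1 follows Nüsken and Ziegler (2004), and the one in part 2 is standard variable elimination (Dechter 1999). Theorem 6 is modeled on Razborov's (1995) proof of the switching lemma and on the multi-switching lemmas of Impagliazzo, Matthews, and Paturi (2012) and Håstad (2014).

Our contribution is the reduction in Theorem 1, the decomposition into product functions in Theorem 6, and the resulting bounds for minimization.

## Conclusion

We have reduced exact model minimization to batched backups and projections. This gives randomized algorithms whose time is polynomially less than quadratic in the number of states, for factored MDPs with boundedly many synchronic parents per fluent or with small width. It gives a smaller saving for arbitrary networks of polynomial size.

We have not proved matching lower bounds. It remains open whether the exponent $5/3$ in Theorem 4, for nearly linear $T$, can be reduced, and whether the algorithm can be made deterministic. It is also open whether a single base below 4 suffices for all networks of polynomial size.
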